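# Stability Forces Layers: The Graphs Favored by Stable Spike-and-Slab Priors for Directed Cyclic Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed cyclic graphical models allow feedback in gene regulation, provided that the coefficient matrix is stable. Dawn and Ni (2025) enforce stability by truncating a spike-and-slab prior, and they absorb the intractable normalizing factor into the prior of the graph. We ask which graphs the resulting prior favors as the number $p$ of genes grows. Given the inclusion probability $\phi$ and the slab variance, a narrow spike makes the graph feed-forward up to $o(p^2)$ edges, and the width of the spike determines the depth. If the spike-to-slab variance ratio is $p^{-\alpha}$, with $m<\alpha<m+1$ for an integer $m\ge1$, there are exactly $m$ layers of asymptotically equal size. The probability of stability is then $(1-\phi)^{(m+1)p^2/(2m)+o(p^2)}$. With a point-mass spike and any slab density, stability is as likely as acyclicity to leading exponential order. With a fixed variance ratio and the full set of hyperpriors, $\phi$ and all coefficients tend to zero while the spectral radius tends to one. The main tool is a lower-tail bound for the spectral radius of Gaussian matrices that allows arbitrary means and patterns of zeros.

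**Keywords:** Directed cyclic graphs; Spike-and-slab prior; Spectral radius; Large deviations; Feedback arc set

## 1 Introduction

Gene regulatory networks contain feedback loops, which directed acyclic graphs (DAGs) cannot represent. Structural equation models on directed cyclic graphs (DCGs) can, and they describe an equilibrium when the coefficient matrix is stable. In the BNP-DCGx model of Dawn and Ni (2025), a random partition of the tissue assigns a stable matrix to every location. Each matrix has a stable spike-and-slab (SSS) prior, which is a spike-and-slab prior truncated to the stable matrices.

The normalizing factor of the SSS prior is the probability that random weights on a given graph are stable. Dawn and Ni cancel this factor by multiplying it into the higher levels of the hierarchy, a construction they call the cascade prior. Their sampler therefore never evaluates it, but it reweights every graph. This raises a question: *which graphs does the stability constraint favor?* A stable matrix can be obtained by removing cycles, by shrinking weights, or by letting cycles of opposite signs cancel. It is not evident which of these is the most probable.

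Truncation is known to distort priors. Wang (2015) used the same cancellation device for positive definite matrices, and Zhou et al. (2020) showed that truncation to an orthant can move Gaussian mass away from the origin. For vector autoregressions, Heaps (2023) and Heaps et al. (2026) constructed stable priors that avoid direct truncation. We know of no description of the graphs selected by truncation to stability.

The stability of random networks has been studied since May (1972), and Johnson and Jones (2017) linked layered structure to a small leading eigenvalue. For centered iid entries of unit variance, the spectral radius is typically close to $\sqrt p$ (Bai and Yin, 1986; Bordenave et al., 2022). Our question concerns the rare event that it is much smaller. For iid Gaussian entries, this event can be studied through the joint eigenvalue density (Ben Arous and Zeitouni, 1998; Cunden et al., 2016).

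The closest work is Han (2026, Theorem 1.3). For iid standardized subgaussian entries with a bounded density, Han proved that the spectral radius is at most $r\sqrt p$, with $r<1$ fixed, with probability at most $e^{-cp^2}$. That result excludes atoms, and it identifies neither the rate nor the structure of the conditioned matrix.

Here we determine both the exact rate and the structure for spike-and-slab entries, at radii of smaller order than $\sqrt p$. The rate is a staircase function of the spike width, and each step corresponds to a number of layers. For a point-mass spike, the rate is the same for every slab density, with no moment or boundedness assumption. We also find the limit of the full cascade prior.

Section 2 sets up the priors, and Section 3 bounds the probability of stability on a given graph. Section 4 presents the layering theorems, and Section 5 treats the full cascade prior. Section 6 discusses the scope of the results. The longer proofs are in the Appendix.

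## 2 Model

### 2.1 Notation and Background

Let $[p]=\{1,\dots,p\}$. A graph is a binary $p\times p$ matrix $\gamma$ with zero diagonal. When $\gamma_{jk}=1$, there is an edge $k\to j$, and we call $k$ a parent of $j$ and $j$ a child of $k$. For $E\subset[p]^2$, write $\gamma(E)=\sum_{(j,k)\in E}\gamma_{jk}$.

The spectral radius of a matrix $B$ is $\rho(B)$, and $\|\cdot\|$ is the Euclidean or operator norm. The set $\mathbb S_p$ of stable matrices consists of those with $\rho(B)\le1$ and no eigenvalue equal to 1. We use only the inclusions $\{\rho<1\}\subset\mathbb S_p\subset\{\rho\le1\}$.

For a positive integer $m$, an *$m$-layering* is a map $\ell:[p]\to[m]$. An *$\infty$-layering* is a bijection $\ell:[p]\to[p]$. The *forward pairs* of $\ell$ form the set $F_\ell=\{(j,k):\ell(k)<\ell(j)\}$. Define
$$\beta_m(\gamma)=\min\{\gamma(F_\ell^c):\ \ell\text{ is an }m\text{-layering}\}.$$
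This is the number of edges that must be deleted to leave a feed-forward network with at most $m$ layers. In particular, $\beta_\infty(\gamma)$ is the size of a minimum feedback arc set.

### 2.2 The Cascade Prior as a Conditional Law

Let $\mathbb Q$ denote the untruncated hierarchy. Under $\mathbb Q$, the variables $\phi\sim\mathrm{beta}(a_\phi,b_\phi)$ and $\eta\sim\mathrm{IG}(a_\eta,b_\eta)$ are independent, and $B_{jj}=0$. Independently over $j\ne k$,
$$\gamma_{jk}\mid\phi\sim\mathrm{Bernoulli}(\phi),\qquad B_{jk}\mid\gamma,\eta\sim N(0,\eta v_{jk}),\qquad v_{jk}=\gamma_{jk}+(1-\gamma_{jk})\nu_0 .$$
Here $\nu_0\in[0,1]$, and $\nu_0=0$ gives a point-mass spike. The three normalizing factors of Dawn and Ni are
$$C_1(\gamma,\eta)=\mathbb Q(B\in\mathbb S_p\mid\gamma,\eta),\qquad C_2(\phi)=\mathbb Q(B\in\mathbb S_p\mid\phi),\qquad C_3=\mathbb Q(B\in\mathbb S_p).$$

Multiplying their three prior densities cancels $C_1$ and $C_2$, so the cascade prior is $\mathbb P=\mathbb Q(\,\cdot\mid B\in\mathbb S_p)$. This is the prior of each cluster in BNP-DCGx, and hence of the network at any one location. Given $\eta$ and $\phi$, the graph has the law
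$$\mathbb P(\gamma\mid\eta,\phi)=\frac{C_1(\gamma,\eta)}{Z(\eta,\phi)}\prod_{j\ne k}\mathrm{Bernoulli}(\gamma_{jk}\mid\phi),\qquad Z(\eta,\phi)=\mathbb Q(B\in\mathbb S_p\mid\eta,\phi).$$

## 3 Stability on a Given Graph

Removing edges costs at most a factor $e^{-O(p^2)}$ in probability. Our first theorem shows that keeping dense feedback costs much more, whatever cancellations the weights produce.

**Theorem 1.** *For each $\delta\in(0,1]$ there are $c,C,p_0>0$ such that the following holds for all $p\ge p_0$ and $s>0$. Let $H$ be a real $p\times p$ matrix with independent Gaussian entries, where the means are arbitrary and zero variances are allowed. Suppose that $R\subset[p]$ is nonempty and that each $j\in R$ has at least $\delta p$ indices $k\in R\setminus\{j\}$ with $\mathrm{Var}(H_{jk})\ge s$. Then*
$$\Pr\{\rho(H)\le1\}\le\Big(\frac{C}{ps}\Big)^{cp^2}.$$

The proof is in Appendix A.1.

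The spike limits the depth of the graph because it can close a path of slab edges into a cycle. If the path has $m$ edges, the geometric mean of the variances around that cycle is $\eta\nu_0^{1/(m+1)}$. The next result shows that this quantity governs $C_1$.

**Proposition 1.**

*(i) For each $\delta\in(0,1]$ there are $c,C,p_0>0$ such that, if $p\ge p_0$ and $\beta_m(\gamma)\ge\delta p^2$, then*
$$C_1(\gamma,\eta)\le\Big(\frac{C}{p\eta\,\nu_0^{1/(m+1)}}\Big)^{cp^2}.$$
*For finite $m$ we assume $\nu_0>0$. For $m=\infty$, the factor $\nu_0^{1/(m+1)}$ is read as 1.*

*(ii) If $m$ is finite and $\beta_m(\gamma)=0$, then $C_1(\gamma,\eta)\ge1-2\big(p\eta\,\nu_0^{1/m}\big)^{1/2}$.*

*Proof.* For $\theta\in(0,1]$ and an integer-valued map $\ell$ on $[p]$, put $\tilde B_{jk}=\theta^{\{\ell(j)-\ell(k)\}/2}B_{jk}$. The matrix $\tilde B$ is similar to $B$. Its entries are independent and Gaussian, with
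$$\mathrm{Var}(\tilde B_{jk})=\eta\,v_{jk}\,\theta^{\ell(j)-\ell(k)}\qquad(j\ne k).\tag{1}$$

(i) Suppose first that $m=\infty$. We claim that
$$\beta_\infty(\gamma)\ge\delta p^2\ \Longrightarrow\ \text{for some nonempty }R,\text{ every }j\in R\text{ has at least }\delta p\text{ parents in }R.\tag{2}$$
If there is no such $R$, repeatedly remove a node that has fewer than $\delta p$ parents among the nodes still present. The order of removal is an $\infty$-layering with fewer than $\delta p^2$ non-forward edges. This proves (2), and Theorem 1 applies with $s=\eta$.

Now let $m$ be finite. Put $V_1=[p]$, and let $V_{t+1}$ be the set of nodes with at least $\delta p/2$ parents in $V_t$. By induction, $V_{t+1}\subset V_t$. Let $\ell(j)=\max\{t\le m+1:j\in V_t\}$.

Under the $m$-layering $\min(\ell,m)$, a node $j\notin V_{m+1}$ receives non-forward edges only from $V_{\ell(j)}$, so it receives fewer than $\delta p/2$ of them. Hence $\beta_m(\gamma)\le\delta p^2/2+p|V_{m+1}|$, which gives $|V_{m+1}|\ge\delta p/2$.

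Take $\theta=\nu_0^{1/(m+1)}$. If $\ell(j)\ge2$, then $j$ has at least $\delta p/2$ parents $k$ with $\ell(k)\ge\ell(j)-1$, and for these the variance (1) is at least $\eta\theta$. If $\ell(j)=1$, then for every $k\in V_{m+1}$ the variance is at least $\eta\nu_0\theta^{-m}=\eta\theta$. Theorem 1 therefore applies to $\tilde B$, with $R=[p]$, $s=\eta\theta$ and $\delta/2$ in place of $\delta$.

(ii) If $\nu_0=0$, then $B$ is nilpotent. Otherwise, take an $m$-layering $\ell$ with $\gamma(F_\ell^c)=0$, and let $\theta=\nu_0^{1/m}$. On forward pairs, (1) is at most $\eta\theta$. On the other pairs, it is at most $\eta\nu_0\theta^{-(m-1)}=\eta\theta$.

Add independent centered Gaussian noise to $\tilde B$ to raise every variance to $\eta\theta$. By Jensen's inequality, this does not decrease the expected norm. A standard Gaussian $p\times p$ matrix has expected norm at most $2\sqrt p$ (Vershynin, 2012, Theorem 5.32). Thus $\mathbb E\rho(B)\le\mathbb E\|\tilde B\|\le2\sqrt{p\eta\theta}$, and Markov's inequality completes the proof. ∎

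## 4 Layered Graphs under the Prior

Fix $\phi\in(0,1)$, and put $\kappa_m=\frac12+\frac1{2m}$, with $\kappa_\infty=\frac12$.

**Definition 1 (Layered Graph).** A graph $\gamma$ is *$(m,\epsilon)$-layered* if some $m$-layering $\ell$ satisfies the following conditions.

- (a) $\gamma(F_\ell^c)\le\epsilon p^2$.
- (b) $\big|\gamma(E)-\phi|E|\big|\le\epsilon p^2$ for every set $E=F_\ell\cap(U\times V)$ with $U,V\subset[p]$.
- (c) If $m$ is finite, each of the $m$ layers has size within $\epsilon p$ of $p/m$.

Thus almost no edges point sideways or backward, and the forward edges are spread evenly with density $\phi$.

### 4.1 Gaussian Spike and Slab

**Theorem 2.** *Let $\eta>0$ and $\nu_0\in[0,1]$ depend on $p$. Suppose that one of the following holds as $p\to\infty$:*

- *$m$ is a positive integer, $p\eta\,\nu_0^{1/m}\to0$, and $p\eta\,\nu_0^{1/(m+1)}\to\infty$;*
- *$m=\infty$, $p\eta\to\infty$, and $p\eta\,\nu_0^{1/n}\to0$ for every positive integer $n$.*

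*Then:*

*(i) $p^{-2}\log Z(\eta,\phi)\to\kappa_m\log(1-\phi)$.*

*(ii) For every $\epsilon>0$ there is $c>0$ such that, for all large $p$,*
$$\mathbb P\{\gamma\text{ is }(m,\epsilon)\text{-layered}\mid\eta,\phi\}\ge1-e^{-cp^2}.$$

The proof is in Appendix A.2. In the finite case, the number of layers is eventually
$$m=\left\lfloor\frac{\log(1/\nu_0)}{\log(p\eta)}\right\rfloor .$$
For fixed $\eta$, the theorem gives the following staircase.

| Spike | Layers | $\kappa_m$ | Limiting edge density |
|---|---|---|---|
| $\nu_0=p^{-\alpha}$, $1<\alpha<2$ | 1 | $1$ | $0$ |
| $\nu_0=p^{-\alpha}$, $2<\alpha<3$ | 2 | $3/4$ | $\phi/4$ |
| $\nu_0=p^{-\alpha}$, $m<\alpha<m+1$ | $m$ | $(m+1)/(2m)$ | $\phi(m-1)/(2m)$ |
| $\nu_0=0$ | a total order | $1/2$ | $\phi/2$ |

If instead $p\eta\nu_0\to\infty$, Theorem 1 with $s=\eta\nu_0$ applies to every graph. In that case $p^{-2}\log Z(\eta,\phi)\to-\infty$.

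### 4.2 Point-Mass Spike and Arbitrary Slab

**Theorem 3.** *Replace the Gaussian coefficients under $\mathbb Q$ by $B_{jk}=\sqrt\eta\,\gamma_{jk}\xi_{jk}$, where the $\xi_{jk}$ are iid with a fixed Lebesgue density and are independent of the other variables. If $p\eta\to\infty$, then both conclusions of Theorem 2 hold with $m=\infty$.*

The proof is in Appendix A.3. The probability that a Bernoulli graph is acyclic lies between $(1-\phi)^{p(p-1)/2}$ and $p!$ times that number. Hence Theorem 3 gives
$$\mathbb Q(B\text{ is stable}\mid\eta,\phi)=\mathbb Q(\gamma\text{ is a DAG}\mid\phi)\,e^{o(p^2)}.$$

The density assumption cannot be dropped. Let the $\xi_{jk}$ be uniform on $\{-1,1\}$, and let $p$ be even. Every matrix
$$\sqrt\eta\begin{pmatrix}A&A\\-A&-A\end{pmatrix}$$
has square zero. Summing over all $A$ with zero diagonal and off-diagonal entries $\pm1$ gives a total probability of $(2^{-3/4}\phi)^{p^2}e^{O(p)}$. At $\phi=0.8$ we have $2^{-3/4}\phi>\sqrt{1-\phi}$, so the rate in Theorem 3 fails for this slab.

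## 5 The Full Cascade Prior

We now fix $\nu_0$ and integrate over $\eta$ and $\phi$, exactly as in Dawn and Ni (2025). The inverse-gamma prior can shrink $\eta$ to order $1/p$ at a cost of only $e^{-O(p)}$, so shrinkage replaces layering. Write $\bar v(\phi)=\nu_0+(1-\nu_0)\phi$.

**Theorem 4.** *Fix $\nu_0\in(0,1)$ and $a_\eta,b_\eta,a_\phi,b_\phi>0$, and let $p\to\infty$.*

*(i) For every $\phi\in[0,1]$, we have $p^{-1}\log C_2(\phi)\to-b_\eta\bar v(\phi)$. Moreover, $p^{-1}\log C_3\to-b_\eta\nu_0$.*

*(ii) In probability under the cascade prior $\mathbb P$,*
$$\phi\to0,\qquad p\nu_0\eta\to1,\qquad\max_{j,k}|B_{jk}|\to0,\qquad\rho(B)\to1.$$

The proof is in Appendix A.4. The prior thus concentrates at the boundary of stability, and the spike alone carries enough variance to put it there.

## 6 Discussion

Truncation to stability changes the prior on graphs at leading order. The ratio $\nu_0$ is usually treated as a small computational constant, yet given the slab variance it sets the depth of the network. Even a point-mass spike leaves a graph that differs from a DAG in only $o(p^2)$ edges. Under the full hierarchy, the prior instead shrinks every coefficient to zero.

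These are statements about the prior for large $p$, and they matter when the method is scaled to many genes. They do not contradict the numerical results of Dawn and Ni, who use $p\le10$ and $b_\eta\nu_0=10^{-4}$. They also leave room for feedback, since $o(p^2)$ non-forward edges can create many cycles.

We have not determined the true order of the number of non-forward edges, or the rate at the transitions between steps. We have also not determined the law of $\gamma$ when both $\eta$ and $\nu_0>0$ are fixed. The sparse regime $\phi\to0$ remains open as well, and it would require a version of Theorem 1 for graphs of sublinear degree.

## References

Bai, Z. D. and Yin, Y. Q. (1986). Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probability Theory and Related Fields*, 73:555–569.

Ben Arous, G. and Zeitouni, O. (1998). Large deviations from the circular law. *ESAIM: Probability and Statistics*, 2:123–134.

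Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325:333–366.

Bordenave, C., Chafaï, D., and García-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probability Theory and Related Fields*, 182:1163–1181.

Cunden, F. D., Mezzadri, F., and Vivo, P. (2016). Large deviations of radial statistics in the two-dimensional one-component plasma. *Journal of Statistical Physics*, 164:1062–1081.

Dawn, T. and Ni, Y. (2025). Spatially varying gene regulatory networks via Bayesian nonparametric covariate-dependent directed cyclic graphical models. arXiv:2512.11732.

Han, Y. (2026). Large deviations of the spectral radius of iid subgaussian random matrices. arXiv:2610.05498.

Heaps, S. E. (2023). Enforcing stationarity through the prior in vector autoregressions. *Journal of Computational and Graphical Statistics*, 32:74–83.

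Heaps, S. E., Jermyn, I. H., Wang, Y., and Wilkinson, D. J. (2026). Bayesian inference of sparsity in stable vector autoregressive processes. arXiv:2605.05359.

Johnson, S. and Jones, N. S. (2017). Looplessness in networks is linked to trophic coherence. *Proceedings of the National Academy of Sciences*, 114:5618–5623.

Mader, W. (1972). Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend grosser Kantendichte. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 37:86–97.

May, R. M. (1972). Will a large complex system be stable? *Nature*, 238:413–414.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, pages 210–268. Cambridge University Press.

Wang, H. (2015). Scaling it up: Stochastic search structure learning in graphical models. *Bayesian Analysis*, 10:351–377.

Zhou, S., Ray, P., Pati, D., and Bhattacharya, A. (2020). Mass-shifting phenomenon of truncated multivariate normal priors. arXiv:2001.09391.

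## A Appendix

### A.1 Proof of Theorem 1

We use three lemmas. The first is a standard estimate of negative moments.

**Lemma 1.** *Let $Y$ be a Gaussian vector with any mean and with covariance $\Sigma\succeq\Gamma$, where $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\ge n$. If $K$ is a positive integer and $n>2K$, then*
$$\mathbb E\|Y\|^{-b}\le(n-2K)^{-b/2}\qquad(0\le b\le2K).$$

*Proof.* For $x>0$,
$$\mathbb Ee^{-x\|Y\|^2}\le\det(I+2x\Sigma)^{-1/2}\le\det(I+2x\Gamma)^{-1/2}\le(1+2x)^{-n/2}.$$
The first inequality holds because the mean contributes a factor of at most one. The last uses $1+2xy\ge(1+2x)^y$ for $y\in[0,1]$. Therefore
$$\mathbb E\|Y\|^{-2K}\le\frac1{(K-1)!}\int_0^\infty x^{K-1}(1+2x)^{-n/2}\,dx=\prod_{i=1}^K\frac1{n-2i}\le(n-2K)^{-K}.$$
Jensen's inequality gives the result for smaller $b$. ∎

The second lemma separates one row and follows the Krylov sequence of the remaining matrix. This outline is shared with the border and Arnoldi argument of Han (2026), and the Gaussian conditioning is of the kind used by Bolthausen (2014). The additional step is to measure each residual in a different seminorm for every row. This is what permits arbitrary patterns of zeros.

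**Lemma 2.** *Let $H$ have independent Gaussian entries with arbitrary means and $\mathrm{Var}(H_{jk})\ge sw_{jk}$, where $s>0$ and $w_{jk}\in[0,1]$. Let $o\in[p]$ and $a\in(0,1]$, let $K$ be a positive integer, and let $D$ satisfy $\lambda:=s(D-3K)\ge1$. Suppose that nonempty sets $R_1,\dots,R_{K+1}\subset[p]$ satisfy*
$$w_{jo}\ge a\quad(j\in R_1),\qquad\sum_{k\in R_t\setminus\{o\}}w_{jk}\ge D\quad(j\in R_{t+1},\ t\in[K]).$$
*Put $\mathcal T=\{t\in[K]:o\in R_{t+1}\}$. Then*
$$\Pr\{\rho(H)\le1\}\le(p^3/a)^K\,\lambda^{-\frac12\sum_{t\in\mathcal T}t}.$$

*Proof.* In distribution, $H_{jk}=A_{jk}+\sqrt{sw_{jk}}\,g_{jk}$, where the $g_{jk}$ are iid standard normal and independent of $A$. We condition on $A$ throughout. Let $g_j=(g_{j1},\dots,g_{jp})^\top$ and $W_j=\mathrm{diag}(\sqrt{w_{j1}},\dots,\sqrt{w_{jp}})$, so that
$$(Hx)_j=(Ax)_j+\sqrt s\,g_j^\top W_jx .$$

Let $H'$ be $H$ with row $o$ replaced by zeros. Let $u_0=e_o$ be the $o$th coordinate vector, and put $u_{t+1}=H'u_t$ and $\mathcal F_t=\sigma(u_0,\dots,u_t)$. Let $\Pi_{j,t}$ be the orthogonal projection onto the orthogonal complement of $\mathrm{span}(W_ju_0,\dots,W_ju_{t-1})$, with $\Pi_{j,0}=I$. Define
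$$h_{j,t}=\|\Pi_{j,t}W_ju_t\|,\qquad\mu_t=\min_{j\in R_{t+1}}h_{j,t}\qquad(0\le t\le K).$$
These variables are $\mathcal F_t$-measurable, and $\mu_0\ge\sqrt a$.

*Conditional law.* We claim that, given $\mathcal F_t$, the vectors $(I-\Pi_{j,t})g_j$ with $j\ne o$ are known, while the vectors $\Pi_{j,t}g_j$ are independent with laws $N(0,\Pi_{j,t})$.

This holds at $t=0$. Assume it at time $t$. Revealing $u_{t+1}$ is then equivalent to revealing, for each $j\ne o$, the inner product of $\Pi_{j,t}g_j$ with the known vector $\Pi_{j,t}W_ju_t$. The component of $\Pi_{j,t}g_j$ orthogonal to that vector is $\Pi_{j,t+1}g_j$, and it is independent of the inner product. This proves the claim at time $t+1$.

Consequently, given $\mathcal F_t$, the coordinates $(u_{t+1})_j$ with $j\ne o$ are independent Gaussian variables with variances $sh_{j,t}^2$.

*Bound on the residuals.* Let $t\in[K]$ and $j\in R_{t+1}$. The projection $\Pi=\Pi_{j,t}$ is $\mathcal F_{t-1}$-measurable and has corank at most $K$. Given $\mathcal F_{t-1}$, the vector $\Pi W_ju_t$ is Gaussian, and its covariance is at least $s\mu_{t-1}^2\,\Pi\Lambda\Pi$, where
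$$\Lambda=\mathrm{diag}\big(w_{jk}\,1\{k\in R_t\setminus\{o\}\}\big)_{k\in[p]}.$$
We have $0\preceq\Pi\Lambda\Pi\preceq I$ and $\operatorname{tr}(\Pi\Lambda\Pi)\ge D-K$. Apply Lemma 1 with $n=D-K$, and sum over $j\in R_{t+1}$. This shows inductively that $\mu_t>0$ almost surely, and that
$$\mathbb E[\mu_t^{-b}\mid\mathcal F_{t-1}]\le p\,\lambda^{-b/2}\mu_{t-1}^{-b}\qquad(0\le b\le K).\tag{3}$$

Apply (3) successively for $t=K,K-1,\dots,1$, with exponents $b_t=|\mathcal T\cap\{t,\dots,K\}|$. Since $\sum_{t=1}^Kb_t=\sum_{t\in\mathcal T}t$, we obtain
$$\mathbb E\prod_{t\in\mathcal T}\mu_t^{-1}\le p^Ka^{-K/2}\lambda^{-\frac12\sum_{t\in\mathcal T}t}.\tag{4}$$

*Bound from the traces.* Let $y_t=(Hu_t)_o$. The matrix determinant lemma gives the identity of formal power series
$$\det(I-zH)=\det(I-zH')\Big(1-\sum_{t\ge0}y_tz^{t+1}\Big).$$
Taking logarithms and comparing the coefficients of $z^{t+1}$ yields
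$$\frac{\operatorname{tr}H^{t+1}}{t+1}=\frac{\operatorname{tr}\{(H')^{t+1}\}}{t+1}+y_t+P_t(y_0,\dots,y_{t-1})$$
for a polynomial $P_t$.

If $\rho(H)\le1$, then $|\operatorname{tr}H^{t+1}|\le p$. For $t\ge1$, this confines $y_t$ to an interval of length at most $p$ that is determined by $H',y_0,\dots,y_{t-1}$.

The vector $g_o$ is independent of $H'$. Hence, given $H',y_0,\dots,y_{t-1}$, the variable $y_t$ is Gaussian with variance $sh_{o,t}^2$. For $t\in\mathcal T$, this variance is at least $s\mu_t^2$. Conditioning successively gives
$$\Pr\{\rho(H)\le1\mid H'\}\le\prod_{t\in\mathcal T}\frac{p}{\sqrt s\,\mu_t}.$$
Since $D\le p$ and $\lambda\ge1$, we have $s\ge1/p$. Taking expectations and using (4) completes the proof. ∎

The third lemma supplies the sets $R_t$. Its choice of a smallest dense subset is in the spirit of Mader (1972).

**Lemma 3.** *Let $\delta\in(0,1]$, and put $\omega=\delta/2$, $L=\lceil2/\omega^2\rceil+1$ and $D=\omega^2p/(4L)$. Assume that $p\ge4/\omega^2$. Suppose that a graph on $[p]$ has a nonempty set of nodes, each of which has at least $\delta p$ parents in that set. Then there are a node $o$ and nonempty sets $R_1,R_2,\dots$ with the following properties:*

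- *every node of $R_1$ is a child of $o$;*
- *every node of $R_{t+1}$ has at least $D$ parents in $R_t\setminus\{o\}$;*
- *among any $L$ consecutive sets, at least one contains $o$.*

*Proof.* Call a nonempty set $V$ *rich* if each of its nodes has at least $\omega(p+|V|)$ parents in $V$. The given set is rich. Let $V$ be a rich set of minimum size.

If $\emptyset\ne A\subsetneq V$, then $V\setminus A$ is not rich. So some $j\in V\setminus A$ has fewer than $\omega(p+|V|-|A|)$ parents in $V\setminus A$. Since $V$ is rich, it follows that
$$\text{some }j\in V\setminus A\text{ has more than }\omega|A|\text{ parents in }A.\tag{5}$$

By counting edges, some $o\in V$ has at least $\omega p$ children in $V$. Let $A_1$ be the set of these children, and define
$$A_{i+1}=A_i\cup\{j\in V:\ j\text{ has at least }\omega^2p/2\text{ parents in }A_i\}.$$
Suppose that $A_{i+1}\ne V$. By (5), some $j\in V\setminus A_{i+1}$ has more than $\omega^2p$ parents in $A_{i+1}$. Fewer than $\omega^2p/2$ of them lie in $A_i$, so $|A_{i+1}\setminus A_i|>\omega^2p/2$. This cannot happen $L-1$ times, and hence $A_L=V$.

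Put $R_1=A_1$, and let $R_{t+1}$ be the set of nodes of $V$ with at least $D$ parents in $R_t\setminus\{o\}$. Since $\omega^2p/2-1\ge LD$, the pigeonhole principle gives the following rule. If $j\in V$ has at least $\omega^2p/2$ parents in $\bigcup_{t\in I}R_t$, where $|I|\le L$, then $j\in R_{t+1}$ for some $t\in I$.

By induction, the rule gives $A_i\subset R_1\cup\dots\cup R_i$ for $i\le L$. Thus $V=R_1\cup\dots\cup R_L$. Every node of $V$ has at least $\omega p$ parents in $V$, so a second induction gives
$$V=R_t\cup\dots\cup R_{t+L-1}\qquad\text{for all }t\ge1.$$
This proves the third property. No $R_t$ is empty, because all later sets would then be empty. ∎

*Proof of Theorem 1.* Let $w_{jk}=1$ if $j\ne k$ and $\mathrm{Var}(H_{jk})\ge s$, and let $w_{jk}=0$ otherwise. Apply Lemma 3 to the graph $w$. Put $K=\lfloor D/4\rfloor$ and $C=8p/D$, and note that $C$ depends only on $\delta$.

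The claim is trivial if $ps\le C$. Otherwise, Lemma 2 applies with $a=1$ and
$$\lambda\ge sD/4=2ps/C>2.$$
The set $\mathcal T$ meets every block $\{iL+1,\dots,(i+1)L\}$ contained in $[K]$. Therefore
$$\sum_{t\in\mathcal T}t\ge L\binom{\lfloor K/L\rfloor}{2}\ge2cp^2$$
for some $c=c(\delta)>0$ and all large $p$. It follows that $\Pr\{\rho(H)\le1\}\le p^{3p}(2ps/C)^{-cp^2}$. Finally, $p^{3p}\le2^{cp^2}$ for large $p$. ∎

### A.2 Proof of Theorem 2

Write $q=1-\phi$. The following lemma contains the counting needed for Theorems 2 and 3.

**Lemma 4.** *Fix $m\in\{1,2,\dots,\infty\}$, and let $\gamma$ have iid $\mathrm{Bernoulli}(\phi)$ entries off the diagonal. Suppose that events $S=S(p)$ satisfy the following two conditions.*

*(H1) For all $\delta\in(0,1]$ and $M>0$, and for all large $p$, we have $\Pr(S\mid\gamma)\le e^{-Mp^2}$ whenever $\beta_m(\gamma)\ge\delta p^2$.*

*(H2) $\liminf p^{-2}\log\Pr(S)\ge\kappa_m\log q$.*

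*Then $p^{-2}\log\Pr(S)\to\kappa_m\log q$. Moreover, for every $\epsilon>0$ there is $c>0$ such that, for all large $p$,*
$$\Pr\{\gamma\text{ is not }(m,\epsilon)\text{-layered}\mid S\}\le e^{-cp^2}.$$

*Proof.* Let $N_\ell$ be the number of off-diagonal pairs outside $F_\ell$. If $m=\infty$, then $N_\ell=p(p-1)/2$. If $m$ is finite and the layers have sizes $n_1,\dots,n_m$, then
$$N_\ell=\frac12\Big(p^2+\sum_tn_t^2\Big)-p=\kappa_mp^2-p+\frac12\sum_t\Big(n_t-\frac pm\Big)^2.\tag{6}$$
In both cases $N_\ell\ge\kappa_mp^2-p$.

For $\delta\le1/2$, let $G_\ell$ be the event $\{\gamma(F_\ell^c)\le\delta p^2\}$. Then
$$\Pr(G_\ell)\le\sum_{i\le\delta p^2}\binom{p^2}{i}q^{N_\ell-i}\le q^{N_\ell}e^{\psi(\delta)p^2},\tag{7}$$
where $\psi(\delta)=-\delta\log(\delta q)-(1-\delta)\log(1-\delta)$ tends to zero with $\delta$.

*The rate.* Take $M=1+\log(1/q)$. For large $p$ there are at most $p^p$ layerings, and if no $G_\ell$ occurs then $\beta_m(\gamma)\ge\delta p^2$. By (H1) and (7),
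$$\Pr(S)\le e^{-Mp^2}+p^p\,q^{\kappa_mp^2-p}\,e^{\psi(\delta)p^2}.$$
Let $p\to\infty$ and then $\delta\to0$. Since $\kappa_m\le1$, this gives the upper bound that matches (H2).

*The structure.* Take $\delta\le\epsilon$. If $G_\ell$ occurs and $\gamma$ is not $(m,\epsilon)$-layered, then $\ell$ violates (b) or (c) of Definition 1.

If $\ell$ violates (c), then (6) gives $N_\ell\ge(\kappa_m+\epsilon^2/2)p^2-p$. Condition (b) involves only forward pairs, so it is independent of $G_\ell$. By Hoeffding's inequality and a union bound over $U$ and $V$, it fails with probability at most $2\cdot4^pe^{-2\epsilon^2p^2}$.

With $c'=\min\{2\epsilon^2,\ \tfrac12\epsilon^2\log(1/q)\}$, we obtain
$$\Pr\{S,\ \gamma\text{ is not }(m,\epsilon)\text{-layered}\}\le e^{-Mp^2}+q^{\kappa_mp^2}\exp\big[\{\psi(\delta)-c'\}p^2+O(p\log p)\big].$$
Choose $\delta$ so that $\psi(\delta)\le c'/2$, divide by $\Pr(S)$, and use (H2). ∎

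*Proof of Theorem 2.* Apply Lemma 4 to $S=\{B\in\mathbb S_p\}$ under $\mathbb Q(\cdot\mid\eta,\phi)$. Proposition 1(i) gives (H1).

For (H2), first let $m$ be finite, and fix an $m$-layering whose layer sizes differ by at most one. By (6), the graph has no non-forward edge with probability $q^{\kappa_mp^2+O(p)}$. On this event, Proposition 1(ii) gives $C_1(\gamma,\eta)\ge1/2$ for large $p$. This proves (H2).

If $m=\infty$, the same argument applies with any finite number $n$ of layers. Letting $n\to\infty$ proves (H2), because $\kappa_n\to\kappa_\infty$. ∎

### A.3 Proof of Theorem 3

We verify the conditions of Lemma 4 with $m=\infty$. The matrix $B$ is strictly lower triangular with probability $q^{p(p-1)/2}$, which gives (H2).

For (H1), fix $\delta$ and $M$, and choose $\zeta\in(0,1)$ with $2\zeta^{\delta/2}\le e^{-M-1}$. Let $f$ be the slab density and $\varphi$ the standard normal density. Choose $C_f\ge1$ so large that the set $E=\{x:f(x)\le C_f\varphi(x)\}$ satisfies $\Pr(\xi_{jk}\notin E)\le\zeta$.

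Fix a graph $\gamma$ with $\beta_\infty(\gamma)\ge\delta p^2$, and let $J$ be the set of its edges for which $\xi_{jk}\notin E$. A union bound gives
$$\Pr(|J|\ge\delta p^2/2)\le2^{p^2}\zeta^{\delta p^2/2}\le e^{-(M+1)p^2}.\tag{8}$$

Now fix a set $J_0$ of fewer than $\delta p^2/2$ edges, and condition on the variables $\xi_{jk}$ on $J_0$. On the event $\{J=J_0\}$, the joint density of the variables on the other edges is at most $C_f^{p^2}$ times the standard Gaussian density.

Deleting $J_0$ from $\gamma$ leaves a graph with $\beta_\infty\ge\delta p^2/2$. By (2), this graph has a nonempty set in which every node has at least $\delta p/2$ parents. Apply Theorem 1 with $s=\eta$, treating the entries on $J_0$ as constants. This gives
$$\Pr\{\rho(B)\le1,\ J=J_0\}\le C_f^{p^2}\Big(\frac{C}{p\eta}\Big)^{cp^2},$$
where $c$ and $C$ depend only on $\delta$.

There are at most $2^{p^2}$ choices of $J_0$. Since $p\eta\to\infty$, the sum over these choices is at most $e^{-(M+1)p^2}$ for large $p$. Together with (8), this proves (H1). ∎

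### A.4 Proof of Theorem 4

We first locate the threshold for stability. Part (i) of the next lemma is a version of Han's (2026) bound for a zero diagonal, uniform in $\phi$.

**Lemma 5.** *Fix $\nu_0\in(0,1)$ and $\epsilon\in(0,1)$.*

*(i) There is $c>0$ such that, for all large $p$, we have $\mathbb Q\{\rho(B)\le1\mid\eta,\phi\}\le e^{-cp^2}$ whenever $p\eta\bar v(\phi)\ge1+\epsilon$.*

*(ii) For each fixed $\phi\in[0,1]$, we have $\mathbb Q\{\rho(B)<1\mid\eta,\phi\}\to1$, uniformly over all $\eta$ with $p\eta\bar v(\phi)\le1-\epsilon$.*

*Proof.* Write $\bar v=\bar v(\phi)$, and note that $\bar v\ge\nu_0$.

(i) Define $\zeta\in(0,\nu_0/6)$ by $(1+\epsilon)(1-6\zeta/\nu_0)=1+\epsilon/2$. Let $R$ be the set of rows $j$ with $\sum_{k\ne j}v_{jk}\ge(\bar v-\zeta)p$. The rows are independent. By Hoeffding's inequality, each lies outside $R$ with probability at most $e^{-\zeta^2p}$ for large $p$. Hence $|R|\ge(1-\zeta)p$, except with probability at most $2^pe^{-\zeta^3p^2}$.

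Condition on a graph with $|R|\ge(1-\zeta)p$, and choose $o\in R$. Apply Lemma 2 with $w_{jk}=v_{jk}$ for $j\ne k$, $w_{jj}=0$, and
$$s=\eta,\quad a=\nu_0,\quad D=(\bar v-3\zeta)p,\quad K=\lfloor\zeta p\rfloor,\quad R_1=R\setminus\{o\},\quad R_t=R\ \ (t\ge2).$$
Its hypotheses hold for large $p$. Indeed, restricting a row sum to $R\setminus\{o\}$ removes at most $\zeta p+1$, and
$$\lambda\ge p\eta(\bar v-6\zeta)\ge p\eta\bar v\,(1-6\zeta/\nu_0)\ge1+\epsilon/2.$$
Here $\mathcal T=[K]$, so the conditional probability that $\rho(B)\le1$ is at most $(p^3/\nu_0)^K(1+\epsilon/2)^{-K^2/4}$. This proves (i).

(ii) The law of $B/\sqrt{\eta\bar v}$ does not depend on $\eta$. It is the law of a matrix $\Xi$ with iid standardized subgaussian entries, after the diagonal has been set to zero.

Bai and Yin (1986, Theorem 2.1) proved the following for iid entries with mean zero, unit variance and finite fourth moment: for each fixed $n$,
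$$\limsup_{p\to\infty}\|(\Xi/\sqrt p)^n\|\le n+1\quad\text{almost surely}.$$
The diagonal of $\Xi/\sqrt p$ has norm tending to zero in probability. Hence, with probability tending to one, $\|(B/\sqrt{p\eta\bar v})^n\|\le n+2$. On this event $\rho(B)^2\le(n+2)^{2/n}(1-\epsilon)$, which is less than one for a large fixed $n$. ∎

*Proof of Theorem 4.* Under $\mathbb Q$, the variable $1/\eta$ has a gamma distribution with rate $b_\eta$. For each fixed $x>0$,
$$\mathbb Q(1/\eta\ge xp)=e^{-b_\eta xp+o(p)}.\tag{9}$$

(i) Fix $\phi_0\in[0,1]$. For large $p$, Lemma 5 gives
$$\frac12\,\mathbb Q\Big\{\frac1\eta\ge\frac{p\bar v(\phi_0)}{1-\epsilon}\Big\}\le C_2(\phi_0)\le\sup_{\phi\ge\phi_0}C_2(\phi)\le\mathbb Q\Big\{\frac1\eta\ge\frac{p\bar v(\phi_0)}{1+\epsilon}\Big\}+e^{-cp^2}.\tag{10}$$
Since $\epsilon$ is arbitrary, (9) shows that both middle terms have the form $e^{-b_\eta\bar v(\phi_0)p+o(p)}$.

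Next, $\mathbb Q(\gamma=0)\,C_2(0)\le C_3\le\sup_\phi C_2(\phi)$. The probability $\mathbb Q(\gamma=0)=\mathbb E(1-\phi)^{p(p-1)}$ decays only polynomially in $p$. Therefore $C_3=e^{-b_\eta\nu_0p+o(p)}$.

(ii) Call an event $E$ *negligible* if $\mathbb Q(E,\ B\in\mathbb S_p)\le e^{-(b_\eta\nu_0+c)p}$ for some $c>0$ and all large $p$. By part (i), every negligible event has $\mathbb P(E)\to0$. Fix $\delta\in(0,1)$.

*The inclusion probability.* The event $\{\phi\ge\delta\}$ is negligible by (10), because $\bar v(\delta)>\nu_0$. Hence $\phi\to0$.

*The slab variance.* The event $\{1/\eta\ge(1+\delta)\nu_0p\}$ is negligible by (9). The event $\{1/\eta\le(1-\delta)\nu_0p\}$ is negligible by Lemma 5(i). Hence $p\nu_0\eta\to1$.

*The spectral radius.* The matrix $B/(1-\delta)$ has slab variance $\eta/(1-\delta)^2$. If $1/\eta\le(1+\delta)\nu_0p$, then
$$\frac{p\eta\bar v(\phi)}{(1-\delta)^2}\ge\frac1{(1+\delta)(1-\delta)^2}>1.$$
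By Lemma 5(i), the event $\{\rho(B)\le1-\delta,\ 1/\eta\le(1+\delta)\nu_0p\}$ is negligible. Since $p\nu_0\eta\to1$ and $\rho(B)\le1$ under $\mathbb P$, it follows that $\rho(B)\to1$.

*The coefficients.* Given $\gamma$ and $\eta$, the $\mathbb Q$-probability that $\max_{j,k}|B_{jk}|\ge\delta$ is at most $2p^2e^{-\delta^2/(2\eta)}$. By (9),
$$\mathbb Q\Big\{\max_{j,k}|B_{jk}|\ge\delta,\ \frac1\eta\ge(1-\epsilon)\nu_0p\Big\}\le\exp\Big\{-\Big(b_\eta+\frac{\delta^2}2\Big)(1-\epsilon)\nu_0p+o(p)\Big\}.$$
For small $\epsilon$, this event is negligible. Since $p\nu_0\eta\to1$, we conclude that $\max_{j,k}|B_{jk}|\to0$. ∎
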